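\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\costO}{Cost_{\mathrm{OPT}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\begin{document}
\title{Balanced Color Assignment\\ when Items Pay for Every Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ agents on a ring, holding items of $m\ge n$ colors, with at most $p$ items of each color per agent. In the balanced color assignment problem of De Marco, Leoncini and Montangero, the agents divide the colors evenly among themselves and every item is then sent to the owner of its color. There, a message is charged for every link it crosses, but an item is charged only once. We ask how much communication is needed when items, too, pay for every link.

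For $4\le p\le n^{O(1)}$ and $1/n^2\le\eps\le1/\log^2n$, we prove that a $(1+\eps)$-approximation on an asynchronous ring takes $\Theta(mn/\sqrt\eps)$ bits, with or without randomization. For the same $p$ we determine the deterministic complexity for all smaller $\eps$. In particular, an exact solution takes $\Theta(mn^2\log p)$ bits, so that brute force is optimal. On trees, in contrast, $O(mn\log^2(mp))$ bits suffice for an exact solution. Finally, let $\Psi=\min\{n,\eps^{-2/3}\}$. On every network known to the agents $O(mn\Psi\log^4(mp))$ bits suffice, and for $p\ge n$ some networks require $mn\Psi^{1-o(1)}$ bits.

\bigskip\noindent
{\bf keywords:} distributed computing; assignment; communication complexity; ring.
\end{abstract}

\section{Introduction}

We study a variant of the following problem, introduced by De Marco, Leoncini and Montangero~\cite{DLM}. Colored items are scattered among agents connected by a ring. The agents must choose an owner for every color, so that they all own nearly the same number of colors. Each item is then shipped to the owner of its color, and the shipping should be as cheap as possible.

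In~\cite{DLM} the cost of shipping is the number of items that move, however far they go. The messages that decide the assignment travel on the same ring, and they are counted once per link. We count the items in the same way, which can change the best owner. Suppose that, on a ring of $100$ agents, a color has three items at agent $0$ and two at each of the agents $49,50,51$. Giving the color to agent $0$ moves six items, with $296$ link crossings in all. Giving it to agent $50$ moves seven items, with only $154$ crossings.

Formally, the agents $0,\dots,n-1$ are the vertices of a connected graph, and $d(i,x)$ is the number of links on a shortest path from $i$ to $x$. Until Section~\ref{other} the graph is a ring, numbered clockwise modulo $n$. There are $m\ge n$ colors, and agent $i$ holds $Q_{j,i}\in\{0,\dots,p\}$ items of color $j$.

\begin{definition}[Balanced Coloring \cite{DLM}]
A Balanced Coloring is a map $\pi$ from colors to agents under which every agent receives $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$ colors.
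\end{definition}

\begin{definition}[Per-Link Color Assignment Problem]
The cost of giving color $j$ to agent $x$, and the cost of a Balanced Coloring $\pi$, are
\[
f_j(x)=\sum_{i=0}^{n-1}Q_{j,i}\,d(i,x),\qquad Cost(\pi)=\sum_{j}f_j(\pi(j)).
\]
Let $\costO$ be the minimum cost. Given $0\le\eps\le1$, the agents must find a $(1+\eps)$-approximation, that is, a Balanced Coloring of cost at most $(1+\eps)\costO$.
\end{definition}

We write $\kappa=\lfloor m/n\rfloor$. A partial assignment with at most $\kappa$ colors per agent can always be completed to a Balanced Coloring.

\paragraph{Motivations.} When data are regrouped by key, $Cost(\pi)$ is the traffic that the regrouping puts on the network. The problem therefore asks how much control traffic must be spent in order to minimize the data traffic. The new cost also changes who knows what. In~\cite{DLM}, giving color $j$ to agent $x$ saves $Q_{j,x}$ moves, a number that $x$ knows. Now the merit of $x$ depends on the items of every agent.

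\paragraph{The model.} The network is asynchronous, with first-in first-out links. Every agent knows the network, its own index, the set of colors, $\eps$, and its own items. It has to output only the colors that it owns. Local computation is free.

The {\em bit complexity} is the worst-case total length of the messages sent over all links. As in~\cite{DLM}, a message of $b\ge1$ bits counts as $\lceil b/\log n\rceil$ {\em basic messages} and crosses a link within one time unit. Logarithms are binary, and an integer $a$ is written with $O(\log(2+|a|))$ bits. It does not matter whether $p$ is known, since the largest count can be found with $O(n\log(2p))$ bits.

A randomized algorithm may use shared randomness. It must succeed with probability at least $2/3$ on every instance, and it is charged for its expected communication. All our algorithms are deterministic.

\paragraph{Outline of the results.} With the convention $1/0=\infty$, let
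\[
\Phi=\begin{cases}
1/\sqrt\eps&\text{if }\eps\ge1/n^2,\\
n\log\big(2\min\{p,\,1/(\eps n^2)\}\big)&\text{if }\eps<1/n^2.
\end{cases}
\]
Section~\ref{pre} reviews related work. In Section~\ref{lower} we prove that on a ring, for $p\ge4$, large $n$ and $\eps$ below an absolute constant, deterministic algorithms need $\Omega(mn\Phi)$ bits and randomized algorithms need $\Omega(mn\min\{n,1/\sqrt\eps\})$ bits. In Section~\ref{alg} we give an algorithm that uses $O(mn(\Phi+\log(np)))$ bits and $O(n)$ time, and in Section~\ref{approx} we show that it finds a $(1+\eps)$-approximation.

Thus, for $4\le p\le n^{O(1)}$, the deterministic bit complexity is $\Theta(mn\Phi)$ throughout the range $0\le\eps\le1/\log^2n$. At one end, the $O(mn)$ basic messages used in~\cite{DLM} buy a ratio of $1+\Theta(1/\log^2n)$ and no better. At the other end, an exact solution is as expensive as collecting the whole input at one agent.

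Section~\ref{other} shows that the exponent of $1/\eps$ depends on the topology. It is $0$ on trees, where an exact solution takes $O(mn\log^2(mp))$ bits. On the worst network it is $2/3$, for $p\ge n$ and $\eps\ge n^{-3/2}$, up to logarithmic and subpolynomial factors.

\section{Related problems and centralized version}\label{pre}

Once the matrix $(f_j(x))$ is known in one place, the problem is a minimum cost flow problem. The difficulty lies in the communication.

\paragraph{Counting moved items.} For the original cost, \cite{DLM} gives a constant factor approximation on rings with $O(mn)$ basic messages, for $m$ polynomial in $n$. Arbitrary graphs are considered in~\cite{DLMM}, with the same cost. Blikstad et al.~\cite{BBEMN} solve weighted bipartite $b$-matching exactly with nearly linear communication, when every edge weight is known to one of the parties. We use their method in Section~\ref{other}. Here a weight is a sum of terms held by different agents. We are not aware of earlier communication bounds for this version of the problem.

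\paragraph{Summarizing one color.} Each $f_j$ is a $1$-median cost function. In a general metric it is approximated within $1\pm\eps$ by a weighted set of about $\eps^{-2}\log n$ points, called a coreset~\cite{FL}. Coresets are built over networks in~\cite{BEL}. On the line, the optimal size is $\eps^{-1/2}$ up to logarithmic factors~\cite{Baker,HHHW}, and Andoni et al.~\cite{ABLMW} obtain the same exponent for additive sketches of sums of hinge functions. This exponent goes back to the approximation of convex sets~\cite{Bro}. The exponent $2/3$ is familiar from the entropy of convex hulls of sets whose covering numbers at scale $\delta$ are $O(1/\delta)$~\cite{BP}.

These results guide our algorithms, but they do not imply our lower bounds. The agents may interact, and nobody has to learn a whole function $f_j$. Indeed, the lower bounds for summaries already hold on the line, whereas our problem is easy on a path.

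\paragraph{A brute force approach.} On any network, all counts can be forwarded along a spanning tree to one agent, which solves the problem and broadcasts the answer. This takes $O(mn^2\log(2p))$ bits. On a ring it takes $O(n)$ time and $O(1)$ transmissions per link.

\section{Lower bound on message complexity}\label{lower}

We first isolate a two-party problem, which will also be used in Section~\ref{other}. Let $M=qt$ for positive integers $q,t$, and consider a table with $M$ rows and $t$ columns, both numbered from $0$. A set of cells is {\em admissible} if it has at most one cell in each row and at most $q$ in each column.

\begin{definition}[Problem {\sc Cells}]
Alice has $X\in\{0,1\}^{M\times t}$ and Bob has $Y\in\{0,1\}^{M\times t}$. A cell $(j,s)$ is {\em winning} if $X_{j,s}=1$ and $Y_{j,s}=0$. Let $\nu$ be the largest size of an admissible set of winning cells. Alice must output at most one cell per row, so that at least $\nu-M/16$ of her cells are winning.
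\end{definition}

We use the set disjointness bound~\cite{KS,Raz}: given $A,B\subseteq\{1,\dots,N\}$ with $|A\cap B|\le1$, a public-coin protocol that decides whether $A\cap B=\emptyset$ with error at most $1/3$ needs $\Omega(N)$ bits. The idea of hiding the true intersection among planted ones goes back to Raz and Wigderson~\cite{RW}.

\begin{lemma}\label{cells}
If $t$ exceeds a suitable constant, every public-coin protocol that solves {\sc Cells} with probability at least $2/3$ has expected communication $\Omega(Mt)$ on some input.
\end{lemma}

\begin{proof}
Let $r=\lfloor M/4\rfloor$ and take a disjointness instance with $N=Mt-r$. The players add $r$ new elements to both sets, and map the $Mt$ elements to the cells by a public random bijection. Let $X$ be the indicator of Alice's set, and let $Y$ be the indicator of the complement of Bob's set. The winning cells are then the common elements.

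Suppose that $A\cap B=\{e\}$. The winning cells form a uniformly random set of size $r+1$. Divide the rows into $q$ groups of $t$. Call a winning cell {\em isolated} if no other winning cell shares its row, or shares both its column and its group. The isolated cells form an admissible set. A given winning cell fails to be isolated with probability at most $2r(t-1)/(Mt-1)\le1/2$. Hence $\mathbb E[\nu]\ge(r+1)/2$.

Since $M/16\le(r+1)/4$, Alice outputs at least $\frac23\cdot\frac{r+1}4$ winning cells in expectation. Given $(X,Y)$, the cell of $e$ is uniform among the $r+1$ winning cells and independent of the coins of the protocol. So Alice outputs it with probability at least $1/6$.

Alice now sends those of her cells that come from $A$, using $O(M\log t)$ bits, and Bob checks whether one of them comes from $B$. This never happens if $A\cap B=\emptyset$. Twelve repetitions, stopped at ten times their worst-case expected cost, have error at most $(5/6)^{12}+1/10<1/3$. If $C$ is the cost of the protocol, we get $C+M\log t=\Omega(Mt)$, and the lemma follows.
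\end{proof}

A {\em cut} divides the agents between Alice and Bob. Its links are those that join the two sides. As usual, we add up two-party bounds over cuts with disjoint sets of links~\cite{Tiw,CRR}. This requires one schedule that works for all cuts.

\begin{lemma}\label{simul}
Every algorithm has a schedule with the following property. For every cut with at most $K$ links, Alice and Bob can simulate their agents by exchanging $O(n+b\log(2K))$ bits, where $b$ is the number of bits sent over the cut.
\end{lemma}

\begin{proof}
To {\em serve} a step of agent $v$, go through the messages sent in that step. For each of them, deliver the oldest undelivered message of $v$ on that link, and recursively serve the resulting step of the receiver. The schedule lets all agents take their initial steps, and then serves these steps in the order $0,\dots,n-1$.

In the simulation one player is active at a time. Control passes to the other player when a message crosses the cut, and then the link and the message are transmitted. It also passes when such a recursive call returns, and at most $n$ times at the top level. Each of these events takes $O(1)$ bits.
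\end{proof}

\begin{lemma}\label{sum}
Let $M\ge n/64$ and let $t$ exceed a suitable constant. Suppose that we have instances ${\cal I}(X,Y)$ on one network, and $L$ cuts with disjoint sets of at most $K$ links, such that for each cut:
\begin{itemize}
\item[(a)] the items of Alice's agents depend only on $X$, and those of Bob's only on $Y$;
\item[(b)] from the colors of her agents in any $(1+\eps)$-approximation, Alice can solve {\sc Cells}.
\end{itemize}
Then every randomized $(1+\eps)$-approximation algorithm needs $\Omega(LMt/\log(2K))$ bits.
\end{lemma}

\begin{proof}
Simulate an algorithm of complexity $C$ across a publicly chosen random cut. This solves {\sc Cells} with $O(n+C\log(2K)/L)$ expected bits. Now apply Lemma~\ref{cells}.
\end{proof}

We turn to the ring. Items at opposite points pull in opposite directions, and their pulls cancel. We use this to make the cost of an agent depend on the difference between Alice's data and Bob's.

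Fix integers $R\ge1$ and $1\le t\le n/16$. Let $o=n\bmod2$ and
\[
h=\Big\lfloor\frac n{16t}\Big\rfloor\ge\frac n{32t},\qquad z=4ht\le\frac n4,\qquad q=\kappa h,\qquad M=qt\ge\frac m{64}.
\]
Let $(\sigma_0,\sigma_1,\sigma_2,\sigma_3)=(-1,1,1,-1)$. For $X,Y\in\{0,\dots,R\}^{M\times t}$, the instance ${\cal I}(X,Y)$ has one {\em active} color for each row. The other colors have no items. Active color $j$ has $R$ items at agent $0$ and $R$ at agent $z$. In addition, for each column $s$ and each $a\in\{0,1,2,3\}$, writing $i=(4s+a)h$, it has
\begin{itemize}
\item $R+\sigma_aX_{j,s}$ items at agent $i$, and as many again at agent $i+o$;
\item $2(R+\sigma_aY_{j,s})$ items at agent $i+\lceil n/2\rceil$.
\end{itemize}
No agent has more than $4R$ items of one color. For $0\le c<\lfloor n/4\rfloor$, cut $c$ gives Alice the agents $-c,\dots,z+c$. These cuts have disjoint pairs of links and satisfy condition (a).

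For real $x$, define
\[
g_s(x)=-\sum_{a=0}^3\sigma_a\,|x-(4s+a)h|,\qquad G_s(x)=g_s(x)+g_s(x-o).
\]
The graph of $g_s$ is a trapezoid: $g_s$ vanishes outside $(4sh,(4s+3)h)$ and equals $2h$ on the middle third of this interval. Hence the functions $G_s$ have disjoint supports and values in $[0,4h]$. We have $G_s=4h$ at the $h$ agents $(4s+1)h+1,\dots,(4s+2)h$, which we call {\em plateau $s$}. All the functions vanish at the agents $(4s+3)h+1,\dots,(4s+4)h$, which we call {\em neutral}. There are $ht$ neutral agents.

\begin{example}
Let $n=32$ and $t=R=1$, so that $h=2$ and $z=8$. If $X_{j,0}=Y_{j,0}$, then $f_j=136$ at all agents $0,\dots,8$. If $X_{j,0}=1$ and $Y_{j,0}=0$, the costs are as follows.
\begin{center}\upshape
\begin{tabular}{|l|c|c|c|c|c|c|c|c|c|}
\hline
agent $x$&0&1&2&3&4&5&6&7&8\\\hline
$f_j(x)$&136&132&128&128&128&132&136&136&136\\\hline
\end{tabular}
\end{center}
\end{example}

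\begin{lemma}\label{shape}
Let $B=R(4tn+z)$ and let $j$ be active. If $0\le x\le z$, then
\[
f_j(x)=B-\sum_s(X_{j,s}-Y_{j,s})G_s(x).
\]
For every other agent $x$ we have $f_j(x)\ge B$.
\end{lemma}

\begin{proof}
With $i=(4s+a)h$ as above, write $f_j(x)=S_1+S_2+S_3$, where
\begin{align*}
S_1&=\sum_{s,a}(R+\sigma_aY_{j,s})\big[d(i,x)+d(i+o,x)+2d(i+\lceil n/2\rceil,x)\big],\\
S_2&=\sum_{s,a}(X_{j,s}-Y_{j,s})\,\sigma_a\big[d(i,x)+d(i+o,x)\big],\\
S_3&=R\,[d(0,x)+d(z,x)].
\end{align*}
The bracket in $S_1$ equals $n$, except that it equals $n-1$ when $n$ is odd and $x=i+\lceil n/2\rceil$. Let $x'=(x+n/2)\bmod n$ be the point opposite to $x$. In the exceptional case $x'=i+1/2$. So $S_1=4tnR$ if $x'\notin(0,z)$, and $S_1\ge4tnR-2R$ always.

If $0\le x\le z$, then $d(y,x)=|y-x|$ for $y\in[0,z]$, which gives the stated formula.

If $x\notin[0,z]$ and $x'\notin(0,z)$, then $d(\cdot,x)$ is affine on $[0,z]$. As $\sum_a\sigma_a=\sum_aa\sigma_a=0$, we get $S_2=0$. Also $S_3\ge Rz$ by the triangle inequality, so $f_j(x)\ge B$.

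Finally, if $x'\in(0,z)$, then $d(y,x)=n/2-|y-x'|$ on $[0,z]$. Hence
\[
S_2=\sum_s(X_{j,s}-Y_{j,s})G_s(x')\ge-4hR,\qquad S_3=R(n-z)\ge Rz+Rn/2 .
\]
Since $4h+2\le n/2$, again $f_j(x)\ge B$.
\end{proof}

Call $B-f_j(\pi(j))$ the {\em gain} of the active color $j$. The gain of $\pi$ is the sum of these gains, that is, $MB-Cost(\pi)$.

\begin{lemma}\label{gain}
Suppose that $640\,\eps t^2R\le1$. For every admissible set $S$, every $(1+\eps)$-approximation for ${\cal I}(X,Y)$ has gain at least
\[
4h\Big(\sum_{(j,s)\in S}(X_{j,s}-Y_{j,s})-\frac M{16}\Big).
\]
\end{lemma}

\begin{proof}
Put color $j$ on plateau $s$ for each $(j,s)\in S$, and put the other active colors on neutral agents. This can be done with at most $\kappa$ colors per agent. It gives a Balanced Coloring of gain $4h\sum_S(X_{j,s}-Y_{j,s})$. The choice $S=\emptyset$ shows that $\costO\le MB$. As $B\le5tnR\le160t^2hR$, a $(1+\eps)$-approximation loses at most $\eps MB\le hM/4$ against the optimum.
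\end{proof}

\begin{theorem}\label{ringlower}
There are constants $\eps_0>0$ and $n_0$ such that the following holds for $m\ge n\ge n_0$, $p\ge4$ and $0\le\eps\le\eps_0$. On a ring, a $(1+\eps)$-approximation requires
\begin{itemize}
\item[(i)] $\Omega(mn\min\{n,1/\sqrt\eps\})$ bits for randomized algorithms;
\item[(ii)] $\Omega(mn\Phi)$ bits for deterministic algorithms.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Take $R=1$ and $t=\lfloor\min\{n/16,(640\eps)^{-1/2}\}\rfloor$. Alice outputs $(j,s)$ whenever the active color $j$ is owned by an agent $x\in[0,z]$ with $G_s(x)>0$. By Lemma~\ref{shape}, a color has gain at most $4h$ if it produces a winning cell, and at most $0$ otherwise. By Lemma~\ref{gain}, Alice outputs at least $\nu-M/16$ winning cells. Lemma~\ref{sum}, with $L=\lfloor n/4\rfloor$ and $K=2$, gives the bound.

\medskip\noindent
$(ii)$ Let $R=\lfloor\frac14\min\{p,1/(\eps n^2)\}\rfloor$. If $R<64$, then $\Phi=O(\min\{n,1/\sqrt\eps\})$ and $(i)$ applies. So assume that $R\ge64$, and take $t=\lfloor n/16\rfloor$. Then $4R\le p$ and $640\eps t^2R\le1$.

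Let the algorithm use at most $C$ bits, and run it on ${\cal I}(X,X)$ with the schedule of Lemma~\ref{simul}. Choose a cut that carries $O(C/n)$ bits. The {\em signature} of $X$ consists of this cut, the transcript of the simulation across it, and the output $\pi$. There are at most $2^{O(m\log n+C/n)}$ signatures.

Suppose that $X$ and $X'$ have the same signature, and let $E=X-X'$. By the rectangle property of two-party protocols, the algorithm also outputs $\pi$ on ${\cal I}(X,X')$ and on ${\cal I}(X',X)$. By Lemma~\ref{shape}, the gains of $\pi$ in these two instances add up to at most $0$. Lemma~\ref{gain} then gives
\[
\sum_{(j,s)\in S}E_{j,s}-\sum_{(j,s)\in S'}E_{j,s}\le\frac M8\qquad\text{for all admissible }S,S'.
\]
The $t$ diagonals $\{(j,s):s-j\equiv c\pmod t\}$ are admissible and partition the table. Take for $S$ and $S'$ the positive and the negative entries of one diagonal, and sum over the diagonals. With $N=Mt$, we get $\|E\|_1\le N/8$.

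At most $2^N\binom{2N}N\le8^N$ integer tables have $\ell_1$ norm at most $N$. So there are at least $(R/8)^N\ge R^{N/2}$ signatures. Since $N=\Omega(mn)$ and $n$ is large, $C=\Omega(mn^2\log R)=\Omega(mn\Phi)$.
\end{proof}

Dividing by $\log n$ gives lower bounds on the number of basic messages. These also hold on synchronous rings, for algorithms that stop within $n^{O(1)}$ rounds. To see this, replace Lemma~\ref{simul} by the following simulation. Each player announces the next round in which its side would send over the cut if nothing arrived first, and the players exchange the messages of the earlier of the two rounds. This costs $O(\log n)$ bits per basic message, plus $O(\log n)$ bits to stop.

\section{A distributed message-optimal algorithm}\label{alg}

If $\eps\le1/(pn^2)$, brute force already uses $O(mn\Phi)$ bits. In this section and the next we assume that $\eps>1/(pn^2)$, and we set $\eta=\eps/156$.

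The algorithm gives one agent an estimate of every function $f_j$. Phases 2 and 3 treat all colors together, with one message per link and lap of the ring. We describe them for one color, and drop the index $j$.

\medskip\noindent{\bf Algorithm {\tt Link-Balance}}

\medskip\noindent{\bf Phase 1.} Agent $0$ is the leader. If the agents start with arbitrary identifiers of $O(\log n)$ bits, they first elect a leader and number themselves. This takes $O(n\log n)$ basic messages and $O(n)$ time~\cite{HS}.

\medskip\noindent{\bf Phase 2.} One lap computes $W=\sum_iQ_i$. If $W=0$, then $f=0$ and the color needs no more work. Otherwise, number the items clockwise from the leader. A second lap finds the agents that hold item $1$ and item $\lfloor W/2\rfloor+1$. A third lap evaluates $f$ at these two candidates. The cheaper one is the {\em center} $\mu$. A fourth lap announces $W$, $\mu$ and $F=f(\mu)$. If $F=0$, then $f(x)=Wd(\mu,x)$ and again the color needs no more work.

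\medskip\noindent{\bf Phase 3.} This phase is run once in each direction. Let $r_i\in\{0,\dots,n-1\}$ be the number of steps from $\mu$ to $i$ in the chosen direction. Divide the agents into three arcs, each with {\em offsets} $s_i$ and a {\em scale} $\rho$:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
arc&agents&offset $s_i$&scale $\rho$\\\hline
1&$r_i<n/2$&$r_i$&$F/W$\\
2&$n/2\le r_i\le3n/4$&$r_i-n/2$&$F/W$\\
3&$r_i>3n/4$&$r_i-n/2$&$n/2$\\\hline
\end{tabular}
\end{center}
On the first two arcs $s_i\le d(i,\mu)$, and on the third $s_i\le n/2$. Hence, summing over any one arc,
\begin{equation}\label{moments}
\sum_iQ_i\le W,\qquad\sum_iQ_is_i\le\rho W.
\end{equation}
The {\em profile} of an arc is the function $P(y)=\sum_iQ_i(y-s_i)^+$, where $a^+=\max\{a,0\}$.

A message crosses each arc in order of increasing offset. It carries the running values of the two sums in~(\ref{moments}). From them, each agent knows $P$ between its own offset and the next one. The first agent also knows $P$ below its offset, and the last agent knows $P$ above its offset. The agents append to the message a {\em code} for $P$. The message then goes on to the leader, which derives an estimate $\hat P$. Two laps suffice for all arcs of all colors. The code depends on $\eps$.

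\medskip\noindent{\sc Case 1: $\eps\ge1/n^2$.} We can afford an error proportional to $\rho+y$. The change of variable $\xi=y/(\rho+y)$ makes this tolerance uniform and preserves convexity. For $\xi\in[0,1]$ let
\[
\varphi(\xi)=\frac1W\sum_iQ_i\Big(\xi-(1-\xi)\frac{s_i}\rho\Big)^+,\qquad\psi(\xi)=\varphi(\xi)+\xi^2 .
\]
For $y\ge0$ we then have
\begin{equation}\label{change}
P(y)=W(\rho+y)\,\varphi\Big(\frac y{\rho+y}\Big).
\end{equation}
The function $\varphi$ is convex, $\varphi(0)=0$, and by~(\ref{moments}) its slopes lie in $[0,2]$. So the slopes of $\psi$ lie in $[0,4]$.

Let $\psi^*(\tau)=\max_{\xi\in[0,1]}(\tau\xi-\psi(\xi))$. The maximizer $\xi(\tau)$ is the first point where the right derivative of $\psi$ is at least $\tau$, or $1$ if there is no such point. Because of the term $\xi^2$, the maximizer is unique, it is the derivative of $\psi^*$, and
\begin{equation}\label{lip}
0\le\xi(\tau')-\xi(\tau)\le(\tau'-\tau)/2\qquad\text{for }\tau\le\tau'.
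\end{equation}
Put $T=\lceil1/\sqrt\eta\,\rceil$ and $c_k=\lfloor T^2\psi^*(k/T)\rfloor$, so that $c_{-1}=c_0=0$. The code lists the second differences $c_k-2c_{k-1}+c_{k-2}$ for $k=1,\dots,4T$.

Each agent knows $\psi$ on an interval, and these intervals cover $[0,1]$ from left to right. Since $\xi(k/T)$ is nondecreasing in $k$, the code can be written in order: each agent appends the entries for which $\xi(k/T)$ lies in its interval. The leader computes
\[
\hat\varphi(\xi)=\max_{0\le k\le4T}\Big(\frac{k\xi}T-\frac{c_k}{T^2}\Big)-\xi^2,
\]
and obtains $\hat P$ by putting $\hat\varphi$ in place of $\varphi$ in~(\ref{change}).

\medskip\noindent{\sc Case 2: $\eps<1/n^2$.} Set $\hat P(-1)=\hat P(0)=0$. For $y=1,\dots,\lfloor n/2\rfloor$, the agent that knows $P(y)$ appends the integer $b_y$ for which
\[
\hat P(y)=2\hat P(y-1)-\hat P(y-2)+b_y\,\eta Wy
\]
is closest to $P(y)$. Thus $|\hat P(y)-P(y)|\le\eta Wy/2$.

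\begin{lemma}\label{length}
Each code has $O(\Phi)$ bits.
\end{lemma}

\begin{proof}
In Case 1, by~(\ref{lip}), the second differences of $T^2\psi^*(k/T)$ lie in $[0,1/2]$. Rounding changes them by less than $2$. So every entry of the code lies in $\{-1,0,1,2\}$, and $8T=O(1/\sqrt\eps)$ bits suffice.

In Case 2, let $\Delta_y=P(y)-2P(y-1)+P(y-2)$. These numbers are nonnegative and add up to at most $W$. The errors at $y-1$ and $y-2$ are at most $\eta Wy/2$, so $|b_y|\le2+\Delta_y/(\eta Wy)$. By concavity of the logarithm,
\[
\sum_y\log(2+|b_y|)\le\sum_{y=1}^n\log\frac ny+\sum_{y=1}^n\log\Big(4+\frac{\Delta_y}{\eta Wn}\Big)\le O(n)+n\log\Big(4+\frac1{\eta n^2}\Big).
\]
This is $O(\Phi)$, because $1<1/(\eps n^2)<p$.
\end{proof}

\noindent{\bf Phase 4.} For each agent $x$, the leader takes a direction in which $y=r_x\le n/2$. Let $\hat P_1,\hat P_2,\hat P_3$ be the estimates for the three arcs in that direction, and let $W_1$ be the number of items on the first arc. The leader sets
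\begin{equation}\label{estimate}
\hat f(x)=F+(W-2W_1)y+2\hat P_1(y)-2\hat P_2(y)-2\hat P_3(y),
\end{equation}
omitting the last term if $y\le n/4$. For the colors settled in Phase 2 it takes $\hat f=f$. It then computes a Balanced Coloring that minimizes $\sum_j\hat f_j(\pi(j))$ and sends it around the ring.

\begin{theorem}\label{ringupper}
Algorithm {\tt Link-Balance} finds a Balanced Coloring in $O(n)$ time. It uses $O(mn(\Phi+\log(np)))$ bits and $O(mn(\Phi+\log(np))/\log n)$ basic messages.
\end{theorem}

\begin{proof}
Phases 2--4 consist of $O(1)$ laps. For each color, a message contains $O(1)$ numbers of $O(\log(np))$ bits and $O(1)$ prefixes of codes. By Lemma~\ref{length}, it has $O(m(\Phi+\log(np)))$ bits. Phase 1 stays within the bounds, since $m\ge n$.
\end{proof}

\section{Approximation Factor of Algorithm {\tt Link-Balance}}\label{approx}

We show that every value $f_j(x)$ is estimated with small relative error. We first bound the cost of the center, and then the error of the codes.

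\begin{lemma}\label{center}
For every agent $x$ we have $F\le3f(x)$ and $Wd(\mu,x)\le4f(x)$.
\end{lemma}

\begin{proof}
The agents at distance more than $2f(x)/W$ from $x$ form an arc, possibly empty, that holds fewer than $W/2$ items. An arc that contains both candidates of Phase 2 holds more than $W/2$ items. So one candidate is within distance $2f(x)/W$ of $x$, and by the triangle inequality its cost is at most $3f(x)$. The triangle inequality also gives $Wd(\mu,x)\le F+f(x)$.
\end{proof}

\begin{lemma}\label{error}
For every arc and every integer $0\le y\le n/2$ we have $|\hat P(y)-P(y)|\le\eta W(\rho+y)$.
\end{lemma}

\begin{proof}
In Case 2 this holds by construction. In Case 1, fix $\xi\in[0,1]$ and put $\tau_k=k/T$. For every $k$ we have $\tau_k\xi-\psi^*(\tau_k)\le\psi(\xi)$. Choose a one-sided derivative $\tau\in[0,4]$ of $\psi$ at $\xi$, so that $\xi=\xi(\tau)$. Let $k=\lfloor\tau T\rfloor$ and $\xi_k=\xi(\tau_k)$. By convexity and~(\ref{lip}),
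\begin{align*}
\psi(\xi)-\big(\tau_k\xi-\psi^*(\tau_k)\big)&=\psi(\xi)-\psi(\xi_k)-\tau_k(\xi-\xi_k)\\
&\le(\tau-\tau_k)(\xi-\xi_k)\le\frac1{2T^2}.
\end{align*}
Replacing $\psi^*(\tau_k)$ by $c_k/T^2$ raises each line by less than $1/T^2$. Hence $|\hat\varphi(\xi)-\varphi(\xi)|\le1/T^2\le\eta$, and~(\ref{change}) completes the proof.
\end{proof}

\begin{theorem}\label{ratio}
{\tt Link-Balance} computes a $(1+\eps)$-approximation.
\end{theorem}

\begin{proof}
Fix a color and an agent $x$, with $y=r_x=d(\mu,x)$. For $i$ on the first arc,
\[
d(i,x)-d(i,\mu)=|y-s_i|-s_i=-y+2(y-s_i)^+ .
\]
For $i$ on the other two arcs, the point opposite to $i$ is at distance $s_i$ from $\mu$ in the chosen direction. So
\[
d(i,x)-d(i,\mu)=\big(\tfrac n2-|y-s_i|\big)-\big(\tfrac n2-s_i\big)=y-2(y-s_i)^+ .
\]
Summing over the items, we see that~(\ref{estimate}) with the true profiles gives exactly $f(x)$.

If $y\le n/4$, then $P_3(y)=0$. Otherwise the error in $\hat P_3(y)$ is at most $\eta W(n/2+y)\le3\eta Wy$. By Lemmas~\ref{error} and~\ref{center},
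\[
|\hat f(x)-f(x)|\le4\eta(F+Wy)+6\eta Wy\le52\,\eta f(x)=\frac\eps3f(x).
\]
A Balanced Coloring that is optimal for the estimates therefore costs at most $\frac{1+\eps/3}{1-\eps/3}\costO\le(1+\eps)\costO$.
\end{proof}

Theorems~\ref{ringlower}, \ref{ringupper} and~\ref{ratio}, together with brute force, give the following.

\begin{corollary}
Let $4\le p\le n^{O(1)}$ and $0\le\eps\le1/\log^2n$. On a ring, the deterministic complexity of a $(1+\eps)$-approximation is $\Theta(mn\Phi)$ bits and $\Theta(mn\Phi/\log n)$ basic messages. If $\eps\ge1/n^2$, the randomized complexity is the same.
\end{corollary}

\section{Other topologies}\label{other}

\subsection{Trees}

The next lemma is the cutting plane method of Blikstad et al.~\cite{BBEMN}, adapted to our constraints. We use Gr\"unbaum's theorem~\cite{Gru}: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

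\begin{lemma}\label{cutting}
Let $(c_{j,x})$ be an $m\times n$ matrix of integers in $[0,U]$, where $U\ge1$ is known and each entry is known to some agent. On any network, a Balanced Coloring that minimizes $\sum_jc_{j,\pi(j)}$ can be found with $O(mn\log^2(mU))$ bits.
\end{lemma}

\begin{proof}
Let $\cal K$ be the set of vectors in $\{\lfloor m/n\rfloor,\lceil m/n\rceil\}^n$ with sum $m$. Call $(\alpha,\beta)\in\mathbb R^{m+n}$ {\em feasible} if $\alpha_j-\beta_x\le c_{j,x}$ for all $j,x$, and let
\[
D(\alpha,\beta)=\min_{k\in\cal K}\Big(\sum_j\alpha_j-\sum_xk_x\beta_x\Big).
\]
By duality and the integrality of flows, the minimum cost $c^*$ is the maximum of $D$ over the feasible points. Some maximizer lies in $[0,U]^{m+n}$. Indeed, we may shift all coordinates so that $\min_x\beta_x=0$, then set $\alpha_j=\min_x(c_{j,x}+\beta_x)$, and then replace $\beta_x$ by $\min\{\beta_x,U\}$. Lowering each $\alpha_j$ and raising each $\beta_x$ by at most $1/(4m)$, we obtain a cube of feasible points with $D\ge c^*-1/2$.

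All agents maintain the same convex body, initially $[-1,U+1]^{m+n}$. In each step they use a spanning tree to find the lexicographically first constraint violated by the centroid, and to announce its entry. This takes $O(n\log(mU))$ bits. If $(j,x)$ is violated, they keep the points where $\alpha_j-\beta_x$ is at most its value at the centroid. No feasible point is removed. If the centroid is feasible, they take a linear function that attains the minimum defining $D$ there, and keep the points where this function is at least as large. Every removed point has smaller $D$ than the centroid.

After a fixed number $O(m\log(mU))$ of steps, the body has smaller volume than the cube. So some feasible centroid had $D\ge c^*-1/2$. Hence $c^*$ is the ceiling of the largest value of $D$ at a feasible centroid.

Now replace every entry that was not announced by $U$. The new matrix is known to all agents and dominates the old one. It produces the same run, so it has the same minimum cost. Its lexicographically first optimal coloring is therefore optimal for the old matrix.
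\end{proof}

\begin{theorem}\label{trees}
On every tree, an optimal solution can be found with $O(mn\log^2(mp))$ bits.
\end{theorem}

\begin{proof}
For each color, each agent sends each neighbor two numbers: the number of items on its own side of their link, and the total distance of these items from that neighbor. One sweep towards the root and one away from it compute all these numbers, with $O(mn\log(np))$ bits. Now agent $x$ knows $f_j(x)$ for every $j$. Apply Lemma~\ref{cutting} with $U=n^2p$.
\end{proof}

For polynomial $m$ and $p$, with $p\ge4$, closing a path into a ring thus raises the complexity of the exact problem from $O(mn\log^2n)$ to $\Omega(mn^2)$ bits.

\subsection{An algorithm for arbitrary networks}

Here each color is summarized at its own center, and Lemma~\ref{cutting} does the rest. We combine stratified sampling with the merge-and-reduce technique~\cite{HM}. Fix one color and $0<\theta\le1$, and let $H=\lceil(4\theta^{-2}\ln(4n))^{1/3}\rceil$.

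\begin{lemma}\label{reduce}
Let $w$ items lie on $\ell$ consecutive positions of a walk in the network. They can be moved to at most $2H$ of these positions so that, for every agent $x$, their total distance from $x$ changes by at most $\theta w\ell$.
\end{lemma}

\begin{proof}
We may assume that $w>H$. Cut the positions into runs of $\lceil\ell/H\rceil$. Cut the items, in the order of the walk, into runs of $\lceil w/H\rceil$. Together these cuts divide the items into at most $2H$ groups, each of size at most $2w/H$ and diameter at most $\ell/H$.

Move each group to the position of an independent, uniformly random member. For a fixed $x$, the change is a sum of at most $2H$ independent terms of mean zero, each ranging over an interval of length $2w\ell/H^2$. By Hoeffding's inequality, its absolute value exceeds $\theta w\ell$ with probability at most $2\exp(-\theta^2H^3/4)<1/n$. So some outcome works for all $x$.
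\end{proof}

\begin{lemma}\label{gather}
Any given agent $\mu$ can learn an integer-valued function $\hat f$, with values in $[0,n^2p]$, such that $|\hat f(x)-f(x)|\le2\theta f(\mu)$ for all $x$. This takes $O(nH\log n\log(np))$ bits.
\end{lemma}

\begin{proof}
Take the closed walk from $\mu$ around a spanning tree, and place the items of each agent at its first visit. Cut the walk into segments, from the beginning. A segment that starts at distance $\delta$ from $\mu$ gets $\ell$ positions, where $\ell$ is the largest power of two not exceeding $\max\{1,\delta/2\}$. It cannot overrun the walk, which needs $\delta$ more steps to return. All its positions are within distance $5\ell$ of $\mu$. If $\ell\ge2$, they are also at distance at least $\ell$ from $\mu$.

Within a segment, process the dyadic blocks from the bottom up. The {\em summary} of a block is a list of at most $2H$ positions with item counts, held at the last position of the block. A single position is its own summary. For a longer block, the summary of the first half is sent along the second half, and the union of the two summaries is reduced by Lemma~\ref{reduce}. The summary of the whole segment is sent to $\mu$ along a shortest path. Finally, $\hat f$ is the cost function of the union of the summaries received.

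A summary has $O(H\log(np))$ bits, and the summaries of one segment cross $O(\ell\log n)$ links in all. This proves the bound on the communication. A segment with $w$ items contributes no error if $\ell=1$, and otherwise at most $\theta w(2+4+\dots+\ell)\le2\theta w\ell$. In the second case its items contribute at least $w\ell$ to $f(\mu)$.
\end{proof}

\begin{theorem}\label{genupper}
Let $\Psi=\min\{n,\eps^{-2/3}\}$. On every network, a $(1+\eps)$-approximation can be found deterministically with $O(mn\Psi\log^4(mp))$ bits.
\end{theorem}

\begin{proof}
If $\Psi=n$, use brute force. Otherwise fix a color and let $f^*=\min_xf(x)$. Start from any agent $\mu$, apply Lemma~\ref{gather} with $\theta=1/16$, and announce a minimizer $\mu'$ of $\hat f$. Then $f(\mu')\le f^*+f(\mu)/4$. Repeat from $\mu'$. After $O(\log(np))$ repetitions we have $f(\mu)\le\frac43f^*+\frac12$. As the costs are integers, $f(\mu)\le2f^*$.

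One more application, with $\theta=\eps/12$, gives $\mu$ estimates with $|\hat f(x)-f(x)|\le\eps f(x)/3$ for all $x$. Do this for every color, and apply Lemma~\ref{cutting} to the estimates. The ratio follows as in Theorem~\ref{ratio}. Each color uses $O(\log(np))$ applications of Lemma~\ref{gather}, all with $H=O(\eps^{-2/3}\log^{1/3}n)$, which gives the bound on the communication.
\end{proof}

\subsection{The exponent $2/3$ is tight}

We build a network in which Bob's items act on Alice's agents through a Hadamard matrix, although only a few long paths join the two sides. Fourier encodings of this kind are used in lower bounds for sketches~\cite{LWW,ABLMW}. Here the matrix must be realized by distances in an unweighted graph with only $n$ vertices.

\begin{theorem}\label{genlower}
Let $\Psi=\min\{n,\eps^{-2/3}\}$ exceed a suitable constant. There is a network of $n$ agents, depending on $\eps$, on which every randomized $(1+\eps)$-approximation algorithm needs
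\[
mn\Psi\big/2^{O(\sqrt{\log\Psi})}
\]
bits, for all $m\ge n$ and $p\ge n$.
\end{theorem}

\begin{proof}
Let $k$ be the largest integer for which $t=2^{k^2-1}$ satisfies $8^kt\le\Psi$. Then $k\le\sqrt{\log\Psi}$ and $t\ge\Psi/2^{5k+4}$, and we may assume that $k$ is large. Put
\[
L=\lfloor n/4^k\rfloor,\qquad\lambda=\lfloor n/(8^kt)\rfloor .
\]
We have $1\le\lambda\le L$ and $2t\lambda\ge n/8^k$. Let $V=(\mathbb F_2^k)^k$, so that $|V|=2t$. For $u,w\in V$ write $\langle w,u\rangle=\sum_{a=1}^k\langle w_a,u_a\rangle$.

\medskip\noindent{\em The network.} For each $a\in\{1,\dots,k\}$ and $v\in\mathbb F_2^k$ there is a {\em channel} $(a,v)$, a path of length $L$ with a left end and a right end. One more channel, called $*$, has length $L+\lambda$. A {\em connector} is a new path of length $\lambda$.
\begin{itemize}
\item For each $u\in V$ there is a {\em depot}. Connectors join it to the left ends of $*$ and of the $k$ channels $(a,u_a)$.
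\item For each $w\in V$ and $b\in\mathbb F_2^k$ there is a {\em source}. Connectors join it to the right ends of $*$ and of all channels $(a,v)$ with $\langle w_a,v\rangle\ne b_a$.
\end{itemize}
So far we have used $O(k2^kL+k4^kt\lambda)=O(kn/2^k)$ agents, which is at most $n/1000$. The remaining agents are {\em leaves}, attached to the depots as evenly as possible. Every depot gets at least $h=\lfloor n/(4t)\rfloor$ leaves.

Distinct depots are at distance $2\lambda$. A path from source $(w,b)$ to depot $u$ uses a channel and at least two connectors. Its length can be $L+2\lambda$ exactly when $\langle w_a,u_a\rangle\ne b_a$ for some $a$. Otherwise it needs channel $*$ or a third connector, and the distance is $L+3\lambda$. So, for given $w$ and $u$, exactly one source $(w,b)$ is at the larger distance, and it satisfies $\sum_ab_a=\langle w,u\rangle$.

\medskip\noindent{\em The instances.} Let $q=\kappa h$ and $M=qt\ge\kappa n/8\ge m/16$. Identify the $t$ columns with half of the depots, and call the other depots neutral. Regard row $j$ of $X$ and of $Y$ as functions $X_j,Y_j:V\to\{0,1\}$ that vanish on the neutral depots. Let
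\[
\widehat Y_j(w)=\sum_{u\in V}(-1)^{\langle w,u\rangle}Y_j(u).
\]
Active color $j$ has $tX_j(u)$ items at depot $u$, and $|\widehat Y_j(w)|+(-1)^{\sum_ab_a}\widehat Y_j(w)$ items at source $(w,b)$. All counts lie between $0$ and $2t\le n$. The other colors have no items. For $c=1,\dots,L$, cut $c$ consists of the $c$-th link of every channel, with Alice on the left. These cuts satisfy condition (a) of Lemma~\ref{sum}.

By Fourier inversion, $\sum_w(-1)^{\langle w,u\rangle}\widehat Y_j(w)=2tY_j(u)$. Together with the distances above, this shows that there is a number $B_j$, independent of $u$, such that
\begin{equation}\label{leaf}
f_j(x)=B_j-2t\lambda\big(X_j(u)-Y_j(u)\big)\qquad\text{for every leaf $x$ of depot }u.
\end{equation}
By Parseval's identity and the Cauchy--Schwarz inequality, $\sum_w|\widehat Y_j(w)|\le2t^{3/2}$. The sources thus hold at most $2^{k+1}t^{3/2}$ items of color $j$, and the depots at most $t^2$. Evaluating $f_j$ at a leaf of a neutral depot, we get
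\[
B_j\le2^{k+1}t^{3/2}\cdot5L+t^2\cdot3\lambda\le t^{3/2}n .
\]
The leaves of the neutral depots can take all the active colors. Since $\eps(8^kt)^{3/2}\le1$, it follows that
\begin{equation}\label{slack}
\eps\,\costO\le\eps Mt^{3/2}n\le Mn/8^{3k/2}\le2t\lambda\cdot M/32 .
\end{equation}

\medskip\noindent{\em Solving {\sc Cells}.} Let $\pi$ be a $(1+\eps)$-approximation. Alice outputs $(j,u)$ whenever the active color $j$ is owned by a leaf of a non-neutral depot $u$. Let $\omega$ be the number of winning cells that she outputs, and let $S$ be an admissible set of $\nu$ winning cells.

The agents that are not leaves own at most $2\kappa n/1000\le M/32$ colors. Keep these colors in place, and rearrange the others so that each leaf keeps its number of colors. An active color $j$ goes to a leaf of $u$ if $(j,u)\in S$, and to a leaf of a neutral depot if row $j$ does not meet $S$. The colors without items fill the remaining places.

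By~(\ref{leaf}), this lowers the cost by at least $2t\lambda(\nu-M/32-\omega)$. The cost cannot drop by more than $\eps\,\costO$. So~(\ref{slack}) gives $\omega\ge\nu-M/16$, which is condition (b). Lemma~\ref{sum}, with $K=k2^k+1$, now gives $\Omega(LMt/k)=\Omega(mnt/(k4^k))$ bits, and the theorem follows.
\end{proof}

\section{Conclusion}

When items pay for every link, the communication needed for an accurate assignment depends sharply on the topology. The exponent of $1/\eps$ is $0$ on trees, $1/2$ on rings and $2/3$ on the worst network, until the total reaches about $mn^2$ bits.

Three gaps remain. On rings with polynomial $p$ and $1/\log^2n<\eps\le\eps_0$, our bounds differ by a factor $O(\sqrt\eps\log n)$. For randomized exact algorithms on rings they differ by a factor $O(\log p)$. For arbitrary networks they differ by logarithmic and subpolynomial factors. It would also be interesting to know which exponents occur in other families of networks, such as planar graphs.

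\end{document}
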